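\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Theorem}[theorem]{Theorem}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Remark}[theorem]{Remark}
\newenvironment{Proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\KL}[2]{\mathbb{KL}(#1\,\|\,#2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Kullback--Leibler clustering from experts and samples:\\ an approximation scheme for arbitrary inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of grouping $n$ probability distributions on $d$ outcomes into $k$ clusters, so as to minimize their total Kullback--Leibler divergence to the centers. For fixed $k$, approximation schemes have been known since 2008, but only when the input probabilities stay away from zero. For arbitrary inputs the best ratio known to us is $O(\log n)$, even for $k=2$. We remove the restriction and compute a $(1+\epsilon)$-approximation in $2^{k^{O(1/\epsilon)}}nd(\log n)^k$ operations. Each center is a barycenter between the mean of a small sample and a few expert distributions, whose weights are set by a ball around the sample mean. We also prove that, under the exponential time hypothesis, the doubly exponential dependence on $1/\epsilon$ is necessary already for $k=3$.
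\end{abstract}

\section{Introduction}

This work is about summarizing many discrete distributions by a few. We are given probability vectors $p_1,\dots,p_n$ on $d$ outcomes, positive integer weights $w_1,\dots,w_n$ of sum $N$, and an integer $k\geq2$. We look for probability vectors $c_1,\dots,c_k$ which nearly attain
\begin{equation}\label{problem}
\Phi=\min_{c_1,\dots,c_k}\ \sum_{i=1}^n w_i\min_j\KL{p_i}{c_j}.
\end{equation}
The unweighted problem is the case $N=n$. A cluster $C$ of weight $W=\sum_{i\in C}w_i$ has centroid $\mu=W^{-1}\sum_{i\in C}w_ip_i$, and for every $c$,
\begin{equation}\label{centroid}
\sum_{i\in C}w_i\KL{p_i}{c}=\sum_{i\in C}w_i\KL{p_i}{\mu}+W\,\KL{\mu}{c}.
\end{equation}
So $\Phi$ is also the least cost of a partition into $k$ clusters, each served by its centroid. If $X=i$ with probability $w_i/N$ and $Y$ is then drawn from $p_i$, then $\Phi/N$ is the least information $I(X;Y)-I(f(X);Y)$ lost by a quantizer $f$ with $k$ values. The problem arises in the clustering of words \cite{PTL,DMK}, in channel quantization \cite{KY} and in the construction of decision trees \cite{LMM}.

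For an example, take the setting of Besson, Le Pennec and Allassonni\`ere \cite{BLA}, where $p_i$ is the law of the combination of symptoms under the $i$-th disease. One may wish to gather the diseases into $k$ families. Most combinations are impossible for a given disease, so most entries of $p_i$ vanish.

The natural approach, which succeeds for Euclidean $k$-means, is to guess a small sample from each optimal cluster and use its mean as a center. Zeros defeat it. If the sample misses one outcome which is possible for one member of the cluster, that member is at infinite divergence from the center. Smoothing with a fixed weight does not help, because its cost can be arbitrarily large compared with $\Phi$. The known schemes, starting with \cite{ABS}, therefore exclude small probabilities. To our knowledge it has remained open whether a scheme exists without this assumption, and even whether a constant ratio is possible for two clusters.

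The key idea of \cite{BLA}, proposed for a statistical purpose, is to move from the empirical distribution towards an expert's distribution as far as a confidence ball permits. We show that this idea settles the question. The experts are computed from the input, and they need not be close to any optimal center. The ball ensures that a wrong expert does little harm, while a useful one receives enough weight to cover what the sample has missed.

Section \ref{method} builds the experts and the barycenters, and section \ref{related} discusses earlier work. Section \ref{theory} states the approximation scheme (Theorem \ref{main}) and a lower bound which matches its dependence on $\epsilon$ (Theorem \ref{lower}). The proofs are in the annexes.

\section{Mixing expert models and sampled centroids}\label{method}

Logarithms are natural. Inequalities and square roots of vectors are taken coordinatewise, and $|u|=\sum_yu(y)$. We write
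\[
h(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\in[0,2]
\]
for the squared Hellinger distance. The function $h$ is jointly convex, and $\sqrt h$ is a metric. Given $\epsilon\in(0,1]$ and a large absolute constant $C_0\geq1000$, we set
\[
\eta=\frac{\epsilon}{C_0\log k},\qquad T=\lceil e^{1/\eta}\rceil,\qquad m=T^2,\qquad M=\Big\lceil\frac{40km}{\eta^2}\Big\rceil,
\]
and $t=\lceil16(k+\sqrt k)\rceil\leq32k$.

\subsection{Building the expert models: a coarse Hellinger clustering}\label{experts}

We use the following theorem of Aggarwal, Deshpande and Kannan \cite{ADK}. In a finite multiset of a Euclidean space, draw $t$ points, the first uniformly and each later one with probability proportional to its squared distance to the points already drawn. With probability at least $0.03$, the sum of squared distances to the drawn points is at most $20$ times the optimal $k$-means cost.

We run this procedure $100$ times on the vectors $\sqrt{p_i}$, with multiplicities $w_i$, and keep the best run. (If all distances vanish early, the last point is repeated.) This gives input distributions $q_1,\dots,q_t$. Let $q_{\pi(i)}$ be the nearest one to $p_i$, and put
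\[
h_i=h(p_i,q_{\pi(i)}),\qquad H=\sum_iw_ih_i,\qquad
q_0=\frac1H\sum_iw_i\big(\sqrt{p_i}-\sqrt{q_{\pi(i)}}\big)^2,
\]
with $q_0=q_1$ if $H=0$. The probability vector $q_0$ records the outcomes on which the coarse clustering errs. Our experts are $q_0,\dots,q_t$.

\subsection{Barycenters between the experts and a sample}

For an expert $q$, an empirical centroid $\nu$ and a radius $\rho>0$, define
\begin{equation}\label{bary}
B(q,\nu,\rho)=\alpha q+(1-\alpha)\nu,\qquad \alpha=\min\Big\{1,\frac{\rho}{h(\nu,q)}\Big\},
\end{equation}
with $\alpha=1$ if $q=\nu$. This is the barycenter formula of \cite{BLA}, with $h$ in place of a norm. Write $\bar\rho=\max\{1,\rho\}$. Convexity and the bound $h\leq2$ give
\begin{equation}\label{baryprop}
h\big(\nu,B(q,\nu,\rho)\big)\leq\rho,\qquad B(q,\nu,\rho)\geq\alpha q,\qquad \rho\leq2\bar\rho\,\alpha.
\end{equation}

Given pairs $(\nu_j,\rho_j)_{j\leq k}$, we first form the provisional centers
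\begin{equation}\label{first}
c_j=\frac1{t+1}\sum_{l=0}^tB(q_l,\nu_j,\rho_j).
\end{equation}
We then use them to build one more expert for each cluster. Let $D_{ij}=\KL{p_i}{c_j}$ and $D_i=\min_jD_{ij}$. These are finite, since the supports of the experts cover that of every $p_i$. Put
\[
u_{ij}(y)=p_i(y)\one\{p_i(y)>Tc_j(y)\},\qquad r_j=\sum_{i:\,D_{ij}\leq2D_i}w_iu_{ij}.
\]
Thus $r_j$ collects, over the points which could plausibly use $c_j$, the mass that $c_j$ badly underestimates. With $q_j'=r_j/|r_j|$, or $q'_j=\nu_j$ if $r_j=0$, the final centers are
\begin{equation}\label{second}
c_j'=\tfrac13\big(\nu_j+c_j+B(q_j',\nu_j,\rho_j)\big).
\end{equation}

\subsection{The algorithm}\label{algo}

\begin{enumerate}
\item Choose $k$ input points by farthest-first traversal for $h$ \cite{Gon}. Let $\Gamma$ be the largest value of $h$ between an input point and the nearest chosen point. If $\Gamma=0$, return the chosen points. Otherwise let
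\[
\mathcal R=\big\{2^s\eta\Gamma/k:\ s\in\mathbb Z,\ 1/(4N)\leq2^s\leq8N^2\big\}.
\]
\item Build the experts $q_0,\dots,q_t$.
\item Form a pool made of $q_1,\dots,q_t$ and, if $H>0$, of $M$ independent draws, each equal to $p_i$ with probability $w_ih_i/H$.
\item A \emph{guess} is a family $(\nu_j,\rho_j)_{j\leq k}$, where $\rho_j\in\mathcal R$ and $\nu_j$ is the mean of $m$ members of the pool, repetitions allowed. Compute the centers \eqref{second} for every guess, and return those of least cost.
\end{enumerate}

\section{Related works}\label{related}

\subsection{Sampling schemes for $k$-means and Bregman divergences}

Inaba, Katoh and Imai \cite{IKI} observed that the mean of $O(1/\epsilon)$ random points is a $(1+\epsilon)$-approximate Euclidean center. Kumar, Sabharwal and Sen \cite{KSS} derived from this a linear-time scheme for fixed $k$. The identity \eqref{centroid} holds for every Bregman divergence \cite{BMDG}, and Ackermann, Bl\"omer and Sohler \cite{ABS} extended the scheme to the Kullback--Leibler divergence on inputs whose entries lie in an interval $[a,b]$ with $a>0$. Theirs is the closest earlier result. Its running time is exponential in a polynomial of $k$, $1/\epsilon$ and $b/a$, and it gives nothing when one entry is zero. Later schemes and coresets \cite{AB,JKS,LBK} likewise require the divergence to be within a constant factor of a quadratic form.

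One step of our proof comes from this literature. To simulate a sample from an unknown cluster, we draw points by squared distance and replace the points lying near a known center by that center. This device is due to Bhattacharya, Jaiswal and Kumar \cite{BJK}, who built on \cite{JKS}.

\subsection{Arbitrary inputs}

Chaudhuri and McGregor \cite{CM} compared the divergence with the Hellinger distance and obtained an $O(\log n)$-approximation for the unweighted problem, in polynomial time for every $k$. A Hellinger clustering is also our starting point, but we use it only as a source of experts and samples.

The entropy impurity of a partition is its cost plus the constant $\sum_iw_i\mathrm{Ent}(p_i)$, so it is easier to approximate. For this objective Laber, Molinaro and Mello Pereira \cite{LMM} obtained a constant ratio when $k=2$. Cicalese, Laber and Murtinho \cite{CLM} obtained the ratio $O(\log^2\min\{d,k\})$. They also proved that, when $k$ is part of the input, no polynomial-time approximation scheme exists unless $\mathrm P=\mathrm{NP}$. It is therefore necessary to restrict $k$.

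\subsection{Mixing a prior guess with data}

Mixing an empirical distribution with a fixed reference is a classical way to keep the divergence finite \cite{BGM}. In \cite{BLA} the weight of the reference is decided by a ball, so it grows as the reference approaches the data. We rely on precisely this feature. A coarse center at distance $h$ from a cluster can account for a share of that cluster at most proportional to $1/h$, and \eqref{bary} gives it a weight of the same form. We borrow the construction of \cite{BLA} but use none of its theorems.

\section{Theoretical properties of the barycenter centers}\label{theory}

The case $\Gamma=0$ is trivial, so we assume $\Gamma>0$. Then $\Phi>0$ and $N\geq3$. We fix an optimal partition into nonempty clusters $C_1,\dots,C_k$, with weights $W_j$ and centroids $\mu_j$.

\subsection{What the sample provides}

Let $P$ be a random probability vector with mean $\mu$. We call an outcome $y$ with $\mu(y)>0$ \emph{common} if
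\[
\E\big[P(y)\one\{P(y)\leq T\mu(y)\}\big]\geq\mu(y)/2,
\]
and \emph{rare} otherwise. For the cluster $C_j$, these words refer to the vector $P$ equal to $p_i$ with probability $w_i/W_j$, $i\in C_j$.

A sample mean can be infinitely far from $\mu$ in divergence. The next proposition shows that it is close in Hellinger distance, at a logarithmic rate, and that it seldom misses a common outcome.

\begin{Proposition}\label{sample}
Let $\hat\mu$ be the mean of $m=T^2$ independent copies of $P$, and let $J=\E\,\KL{P}{\mu}$. Let $G$ be the set of common outcomes with $\hat\mu(y)\leq\mu(y)/4$. Then
\[
\E\,h(\mu,\hat\mu)\leq\frac{8J}{\log T},\qquad \E\,\mu(G)\leq\frac{32J}{T}.
\]
\end{Proposition}
\begin{Proof}Given in annex \ref{A2}.\end{Proof}

The algorithm does not know the clusters, but one of its guesses behaves like a sample from each of them.

\begin{Proposition}\label{guess}
With probability at least $2/3$, we have $H\leq20\Phi$, and there are a guess $(\nu_j,\rho_j)_j$ and probability vectors $\hat\mu_j$ such that
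\begin{gather}
\frac{\eta\Phi}{2k}\leq W_j\rho_j\leq\frac{\eta\Phi}{k}\quad\text{for all }j,\label{g1}\\
\sum_jW_jh(\hat\mu_j,\nu_j)\leq\eta^2\Phi,\label{g2}\\
\sum_jW_jh(\mu_j,\hat\mu_j)\leq80\eta\Phi,\qquad \sum_jW_j\mu_j(G_j)\leq320\eta^2\Phi.\label{g3}
\end{gather}
Here $G_j$ is the set of common outcomes of $C_j$ with $\hat\mu_j(y)\leq\mu_j(y)/4$.
\end{Proposition}
\begin{Proof}Given in annex \ref{A3}.\end{Proof}

\subsection{What the experts provide}

The Hellinger distance controls the divergence once the likelihood ratio is bounded. The barycenters supply such a bound, whatever the size of the input probabilities.

\begin{Proposition}\label{dominate}
On the event of Proposition \ref{guess}, the provisional centers of that guess satisfy
\[
\mu_j\leq\Lambda\,\bar\rho_j\,c_j\quad\text{for all }j,\qquad\text{where }\Lambda=264k(t+1)/\eta.
\]
\end{Proposition}
\begin{Proof}Given in annex \ref{A4}.\end{Proof}

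Combining the two sources of information gives our main result. We count arithmetic operations, square roots and logarithms at unit cost.

\begin{Theorem}\label{main}
For every input, every $k\geq2$ and every $\epsilon\in(0,1]$, the algorithm of section \ref{algo} returns $k$ centers of cost at most $(1+\epsilon)\Phi$ with probability at least $2/3$. It performs at most
\[
2^{k^{O(1/\epsilon)}}\,nd\,(\log N)^k
\]
operations, where the implied constant is absolute.
\end{Theorem}
\begin{Proof}Given in annex \ref{A5}.\end{Proof}

\begin{Remark}
We have $(\log n)^k\leq(k/\gamma)^kn^\gamma$ for every $\gamma>0$. The unweighted problem is therefore solved in $f(k,\epsilon,\gamma)\,n^{1+\gamma}d$ operations. Moreover, adding a nonnegative constant to the objective preserves the ratio $1+\epsilon$. Hence the nearest-center partition is also a $(1+\epsilon)$-approximation for the entropy impurity of \cite{LMM,CLM}.
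\end{Remark}

\subsection{The double exponential is necessary}

For $k$-means, and for inputs bounded away from zero, the dependence on $1/\epsilon$ is singly exponential. Ours is $2^{2^{O(1/\epsilon)}}$ for fixed $k$. This difference belongs to the problem and not to our method. We use the randomized form of the exponential time hypothesis \cite{IP}: no bounded-error algorithm decides 3-SAT on $s$ variables in time $2^{o(s)}$.

\begin{Theorem}\label{lower}
Under this hypothesis there is $\kappa>0$ with the following property. No bounded-error algorithm, given $\epsilon\in(0,1]$ and an unweighted rational instance with $k=3$, finds a partition of cost at most $(1+\epsilon)\Phi$ in time $2^{2^{\kappa/\epsilon}}$ times a polynomial in the input length.
\end{Theorem}
\begin{Proof}Given in annex \ref{B}.\end{Proof}

\section{Conclusion and perspectives}

We have shown that Kullback--Leibler clustering with a fixed number of clusters has an approximation scheme on the whole simplex. A small sample locates each centroid in Hellinger distance. Experts computed from the input cover the outcomes that the sample misses, and a ball around the sample mean decides their weights. For three clusters the dependence on the accuracy is $2^{2^{\Theta(1/\epsilon)}}$, the lower bound being conditional on the exponential time hypothesis.

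The scheme is of theoretical interest only, and we report no experiments. Our lower bound does not cover $k=2$, and we do not know whether the factor $(\log N)^k$ can be removed. Nor do we decide whether a constant ratio is achievable in polynomial time when $k$ is part of the input.

\appendix

\section{Proofs for the approximation scheme}

\subsection{Elementary inequalities}

Let $\varphi(x)=x\log x-x+1\geq0$. When $p$ is absolutely continuous with respect to $q$, we have $\KL pq=\sum_yq(y)\varphi(p(y)/q(y))$, the sum running over the support of $q$. The following comparison is classical \cite{BM}:
\begin{equation}\label{pointwise}
(\sqrt x-1)^2\leq\varphi(x)\leq(2+\log^+x)(\sqrt x-1)^2.
\end{equation}
To check it, put $x=s^2$. The left side follows from $\varphi(s^2)-(s-1)^2=2s\varphi(s)$. For $s\leq1$, the bound $\log s\leq2(s-1)/(s+1)$ gives
\[
\varphi(s^2)\leq(s-1)^2\,\frac{3s+1}{s+1}\leq2(s-1)^2.
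\]
For $s\geq1$, the right side of \eqref{pointwise} is equivalent to $2(2s-1)\log s\leq(s-1)(3s-1)$. This follows from $2\log s\leq s-1/s$ and $(2s-1)(s+1)\leq s(3s-1)$.

Summing \eqref{pointwise} over the outcomes gives
\begin{equation}\label{compare}
h(p,q)\leq\KL pq,\qquad\text{and}\qquad \KL pq\leq(2+\log L)\,h(p,q)\ \text{ if }p\leq Lq.
\end{equation}
Finally, $\varphi(1)=\varphi'(1)=0$ and $\varphi''\geq1/T$ on $(0,T]$. Also $\varphi(x)\geq x(\log x-1)$ and $\log T\geq2$. Hence
\begin{equation}\label{split}
(x-1)^2\leq2T\varphi(x)\ \text{ for }0\leq x\leq T,\qquad x\leq\frac{2\varphi(x)}{\log T}\ \text{ for }x>T.
\end{equation}

\subsection{Accuracy of a sampled centroid}\label{A2}

\begin{Proof}[Proof of Proposition \ref{sample}]
Fix $y$ with $\mu(y)>0$ and let $X=P(y)/\mu(y)$, so that $\E X=1$. A bar denotes the average over the $m$ copies. Write $X-1=U+V$, where $U=(X-1)\one\{X\leq T\}$ and $V=(X-1)\one\{X>T\}\geq0$.

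We have $(\sqrt x-1)^2\leq\min\{(x-1)^2,|x-1|\}$. By considering which of $|u|$ and $|v|$ is larger, we also have $\min\{(u+v)^2,|u+v|\}\leq4u^2+2|v|$. Take $u=\bar U-\E U$ and $v=\bar V-\E V$, whose sum is $\bar X-1$. By \eqref{split},
\begin{align*}
\E\big(\sqrt{\bar X}-1\big)^2&\leq\frac{4\E U^2}{m}+4\E V\\
&\leq\frac8T\,\E[\varphi(X);X\leq T]+\frac8{\log T}\,\E[\varphi(X);X>T]\leq\frac{8\,\E\varphi(X)}{\log T}.
\end{align*}

Now suppose that $y$ is common, and let $Z=X\one\{X\leq T\}$, so that $\E Z\geq1/2$. By \eqref{split}, $(Z-1)^2\leq2T\varphi(X)$ whether or not $X\leq T$. Chebyshev's inequality gives
\[
\mathbb P[\bar X\leq1/4]\leq\mathbb P[\bar Z\leq\E Z-1/4]\leq\frac{16\,\mathrm{Var}\,Z}{m}\leq\frac{32\,\E\varphi(X)}T.
\]
Multiply both bounds by $\mu(y)$ and sum over $y$, using $J=\sum_y\mu(y)\,\E\varphi(P(y)/\mu(y))$. Outcomes with $\mu(y)=0$ contribute nothing.
\end{Proof}

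\subsection{Existence of a good guess}\label{A3}

\begin{Proof}[Proof of Proposition \ref{guess}]
\emph{The radii.} The $k$ points of step 1 and the input point farthest from them are at pairwise $h$-distance at least $\Gamma$. Two of them, $p$ and $p'$, lie in the same optimal cluster $C_j$. Thus $\Gamma\leq2h(p,\mu_j)+2h(p',\mu_j)\leq2\Phi$.

Conversely, assign each input point to the nearest point of step 1. Two members of a cell are at $h$-distance at most $4\Gamma$. By convexity each member is within $4\Gamma$ of the centroid of its cell, and it is at most $N$ times that centroid. So \eqref{compare} gives $\Phi\leq4N(2+\log N)\Gamma\leq8N^2\Gamma$. Hence $\Phi/(\Gamma W_j)\in[1/(2N),8N^2]$. Rounding this number down to a power of two gives $\rho_j\in\mathcal R$ satisfying \eqref{g1}.

\emph{The experts.} By \eqref{compare}, the optimal $k$-means cost of the weighted vectors $\sqrt{p_i}$ is at most $\Phi$. Therefore $H\leq20\Phi$, except with probability $0.97^{100}<0.05$. We condition on experts for which this holds.

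\emph{The pool.} Fix $j$. Let $\theta_j=\eta^2\Phi/(kW_j)$ and $\beta=\eta^2/(20k)$. Call $i\in C_j$ \emph{far} if $h_i\geq\theta_j$. Set $\tilde p_i=p_i$ if $i$ is far, and $\tilde p_i=q_{\pi(i)}$ otherwise. In both cases $h(p_i,\tilde p_i)\leq\theta_j$. In step 3, a far index is drawn with probability
\[
w_ih_i/H\geq\beta w_i/W_j.
\]

Let $I_1,I_2,\dots$ be independent, each equal to $i\in C_j$ with probability $\beta w_i/W_j$ and blank with probability $1-\beta$. By the last inequality, we can couple $I_s$ with the $s$-th draw of step 3, independently for each $s\leq M$, so that the draw is $p_{I_s}$ whenever $I_s$ is far. If $H=0$, no index is far and there is nothing to couple. We realize the couplings of the $k$ clusters on one space by making them conditionally independent given the drawn indices.

The first $m$ nonblank terms of $(I_s)$ are independent with law $(w_i/W_j)_{i\in C_j}$. Let $\hat\mu_j$ and $\nu_j$ be the means of $p_i$ and of $\tilde p_i$ over these terms. Joint convexity gives $h(\hat\mu_j,\nu_j)\leq\theta_j$, which proves \eqref{g2}.

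If these $m$ terms occur among $I_1,\dots,I_M$, then $\nu_j$ is a mean of $m$ members of the pool. Since $M\beta\geq2m$, Chernoff's bound shows that this fails for some $j$ with probability at most $ke^{-m/4}$. This is less than $0.01$, because $m\geq k^{2000}$.

Finally, $\log T\geq1/\eta$ and $T\geq1/\eta^2$. By Proposition \ref{sample}, the two sums in \eqref{g3} have expectations at most $8\eta\Phi$ and $32\eta^2\Phi$. By Markov's inequality each bound in \eqref{g3} fails with probability at most $0.1$. The total probability of failure is at most $0.26$.
\end{Proof}

\subsection{The barycenters dominate the optimal centroids}\label{A4}

From now on we work with the guess of Proposition \ref{guess}. By \eqref{g2} and \eqref{g3},
\begin{equation}\label{munu}
\sum_jW_jh(\mu_j,\nu_j)\leq162\eta\Phi\leq\Phi.
\end{equation}

\begin{Proof}[Proof of Proposition \ref{dominate}]
We drop the index $j$. For $1\leq l\leq t$, let $\omega_l\in[0,1]$ be the share of the weight of $C$ carried by the indices with $\pi(i)=l$. For $0\leq l\leq t$, let $\alpha_l$ be the weight of $q_l$ in $B(q_l,\nu,\rho)$.

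We have $p_i\leq2q_{\pi(i)}+2(\sqrt{p_i}-\sqrt{q_{\pi(i)}})^2$. Averaging over $C$ gives
\begin{equation}\label{cover}
\mu\leq2\sum_{l=1}^t\omega_lq_l+\frac{2H}{W}\,q_0.
\end{equation}
The triangle inequality gives $h(\nu,q_{\pi(i)})\leq3\big(h(\nu,\mu)+h(\mu,p_i)+h_i\big)$. We average this over $C$ and use \eqref{munu}, \eqref{compare}, $H\leq20\Phi$ and \eqref{g1}:
\[
\sum_{l=1}^t\omega_l\,h(\nu,q_l)\leq\frac{3(\Phi+\Phi+20\Phi)}{W}\leq\frac{132k}{\eta}\,\rho.
\]
Since also $\omega_l\leq1$, the definition \eqref{bary} yields $\omega_l\leq(132k/\eta)\,\alpha_l$. For the last term of \eqref{cover}, \eqref{g1} and \eqref{baryprop} give
\[
\frac HW\leq\frac{40k}{\eta}\,\rho\leq\frac{80k}\eta\,\bar\rho\,\alpha_0.
\]
Therefore $\mu\leq(264k/\eta)\,\bar\rho\sum_{l=0}^t\alpha_lq_l$. By \eqref{first}, $\sum_l\alpha_lq_l\leq(t+1)c$.
\end{Proof}

\subsection{The final centers are optimal within a factor $1+\epsilon$}\label{A5}

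\begin{Proof}[Proof of Theorem \ref{main}]
In the first three steps, implied constants are absolute and do not depend on $C_0$. By \eqref{baryprop} and convexity, both $c_j$ and $c'_j$ lie in the ball $\{c:h(\nu_j,c)\leq\rho_j\}$. So \eqref{munu} and \eqref{g1} give
\begin{equation}\label{close}
\sum_jW_jh(\mu_j,c_j)\leq326\eta\Phi,\qquad \sum_jW_jh(\mu_j,c'_j)\leq326\eta\Phi.
\end{equation}
Let $\lambda=2+\log(3\Lambda)=O(\log k+\log(1/\eta))$. Since $\eta\log k\leq1$ and $\eta\log^2(1/\eta)\leq1$,
\begin{equation}\label{small}
(\eta\lambda)^2=O(\eta\log k)=O(\epsilon/C_0).
\end{equation}

\emph{Step 1: the provisional centers.} We have $h\leq2$ and $\log\bar\rho_j\leq\rho_j$. Proposition \ref{dominate} and \eqref{compare} therefore give $\KL{\mu_j}{c_j}\leq\lambda h(\mu_j,c_j)+2\rho_j$. By \eqref{centroid}, \eqref{close} and \eqref{g1},
\begin{equation}\label{round1}
\Phi\leq\sum_iw_iD_i\leq\sum_j\sum_{i\in C_j}w_iD_{ij}\leq(1+\delta)\Phi,\qquad\delta=328\eta\lambda.
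\end{equation}
By \eqref{small}, $\delta\leq1$ when $C_0$ is large enough.

\emph{Step 2: the second experts.} Apply the second inequality of \eqref{split} to $x=p_i(y)/c_j(y)$, multiply by $c_j(y)$ and sum over the outcomes with $x>T$. This gives $|u_{ij}|\leq2\eta D_{ij}$. Hence
\[
|r_j|\leq4\eta\sum_iw_iD_i\leq8\eta\Phi\leq16kW_j\rho_j.
\]
By \eqref{baryprop} and \eqref{second}, $\rho_jq'_j\leq2\bar\rho_jB(q'_j,\nu_j,\rho_j)\leq6\bar\rho_jc'_j$. It follows that
\begin{equation}\label{rdom}
r_j\leq96kW_j\bar\rho_j\,c'_j.
\end{equation}
The members of $C_j$ left out of $r_j$ contribute the vector
\[
z_j=\sum_{i\in C_j:\,D_{ij}>2D_i}w_iu_{ij}.
\]
For these indices $D_{ij}\leq2(D_{ij}-D_i)$. So \eqref{round1} gives
\begin{equation}\label{leftout}
\sum_j|z_j|\leq4\eta\sum_j\sum_{i\in C_j}w_i(D_{ij}-D_i)\leq4\eta\delta\Phi.
\end{equation}

\emph{Step 3: the outcomes which remain underestimated.} Let
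\[
S_j=\{y:\ \mu_j(y)>384k\bar\rho_j\,c'_j(y)\}.
\]
On $S_j$, both $\nu_j$ and $c_j$ are at most $3c'_j<\mu_j/16$, and $r_j<W_j\mu_j/4$ by \eqref{rdom}. Each $y\in S_j$ falls in at least one of three cases.
\begin{itemize}
\item The outcome belongs to $G_j$.
\item We have $\hat\mu_j(y)>\mu_j(y)/4$. Then $\mu_j(y)\leq16\big(\sqrt{\hat\mu_j(y)}-\sqrt{\nu_j(y)}\big)^2$.
\item The outcome is rare for $C_j$. Since $c_j(y)<\mu_j(y)$,
\[
\frac{W_j\mu_j(y)}2<\sum_{i\in C_j}w_ip_i(y)\one\{p_i(y)>T\mu_j(y)\}\leq\sum_{i\in C_j}w_iu_{ij}(y)\leq r_j(y)+z_j(y).
\]
Then $W_j\mu_j(y)\leq4z_j(y)$.
\end{itemize}
By \eqref{g3}, \eqref{g2} and \eqref{leftout},
\begin{equation}\label{badmass}
\sum_jW_j\mu_j(S_j)\leq(320\eta^2+16\eta^2+16\eta\delta)\Phi=O(\eta^2\lambda)\Phi.
\end{equation}

We now apply \eqref{pointwise} outcome by outcome. Outside $S_j$, the ratio $\mu_j/c'_j$ is at most $384k\bar\rho_j$. On $S_j$ it is at most $3\Lambda\bar\rho_j$ by Proposition \ref{dominate}, and $(\sqrt{\mu_j}-\sqrt{c'_j})^2\leq\mu_j$. The terms in $\log\bar\rho_j$ add up to at most $2\rho_j$. Therefore
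\[
\KL{\mu_j}{c'_j}\leq\big(2+\log(384k)\big)h(\mu_j,c'_j)+\lambda\,\mu_j(S_j)+2\rho_j.
\]
With \eqref{close}, \eqref{badmass}, \eqref{g1} and \eqref{small}, we obtain
\[
\sum_jW_j\KL{\mu_j}{c'_j}=O(\eta\log k+\eta^2\lambda^2)\,\Phi=O(\epsilon/C_0)\,\Phi.
\]
This is at most $\epsilon\Phi$ when $C_0$ is large enough. By \eqref{centroid}, the centers $c'_j$ cost at most $(1+\epsilon)\Phi$, and so does the output.

\emph{Step 4: the number of operations.} The numbers $m$, $M$ and $t$ are $k^{O(1/\epsilon)}$, and $|\mathcal R|=O(\log N)$. The number of guesses is thus at most
\[
\big((M+t)^m|\mathcal R|\big)^k\leq2^{k^{O(1/\epsilon)}}(\log N)^k.
\]
Each is processed in $O(k(m+t+n)d)$ operations. The first three steps of the algorithm take $O(knd+Mn)$ operations.
\end{Proof}

\section{Proof of the lower bound}\label{B}

We use the hardness of approximating the maximum cut \cite{PY,ALMSS} in the following form. There are $\gamma\in(0,1)$ and a polynomial-time map from 3-SAT formulas to pairs $(\mathcal G,K)$, where $\mathcal G$ is a graph with edge set $E$, such that:
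\begin{itemize}
\item $\mathrm{maxcut}(\mathcal G)\geq K$ if the formula is satisfiable;
\item $\mathrm{maxcut}(\mathcal G)\leq K-\gamma|E|$ otherwise.
\end{itemize}
We may assume that $\mathcal G$ has no isolated vertex and, by taking disjoint copies, that $|E|$ exceeds any given constant.

\subsection{From cuts to labelings}

The first reduction is in the spirit of the hardness proof for three-terminal cuts \cite{DJPSY}. Give each vertex of $\mathcal G$ the type $0$. Delete each edge and, for each of its two orientations $(u,v)$, insert a path $u,a,b,v$, where $a$ and $b$ are new vertices of types $1$ and $2$. The new graph has an edge set $E'$ of size $6|E|$. Degrees below refer to this graph, and $\tau(v)$ is the type of $v$.

A labeling $\sigma$ of the vertices by $\mathbb Z/3$ is \emph{admissible} at $v$ if $\sigma(v)\in\{\tau(v),\tau(v)+1\}$. Its score is the number of monochromatic edges, minus the sum of the degrees of the vertices where it is not admissible. We claim that
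\begin{equation}\label{score}
\max_\sigma\mathrm{score}(\sigma)=2|E|+\mathrm{maxcut}(\mathcal G).
\end{equation}
Giving an admissible label to a vertex which lacks one does not lower the score, so it suffices to consider labelings admissible everywhere. On a path $u,a,b,v$, the three edges are then monochromatic exactly when, respectively,
\[
\sigma(u)=\sigma(a)=1,\qquad\sigma(a)=\sigma(b)=2,\qquad\sigma(b)=\sigma(v)=0.
\]
The best labels for $a$ and $b$ therefore give two monochromatic edges if $(\sigma(u),\sigma(v))=(1,0)$, and one otherwise. The two paths of an edge together give $2+\one\{\sigma(u)\neq\sigma(v)\}$, which proves \eqref{score}.

\subsection{From labelings to clusterings}

\begin{Proof}[Proof of Theorem \ref{lower}]
The outcomes are the three labels and the edges of $E'$. For each vertex $v$, let $x_v$ be the vector equal to $1$ on the edges incident to $v$, to $2\deg v$ on the labels $\tau(v)$ and $\tau(v)+1$, and to $0$ elsewhere. We create the point $x_v/|x_v|$ with weight $|x_v|=5\deg v$. These points have total weight $Q=60|E|$. We add three points $a_0,a_1,a_2$ of weight $A=Q^3$, where $a_j$ gives mass $1/2$ to the label $j$ and $1/4$ to each other label.

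Let $\Psi(x)=|x|\log|x|-\sum_yx(y)\log x(y)\geq0$. The cost of a cluster $C$ is
\[
\Psi\Big(\sum_{i\in C}w_ip_i\Big)-\sum_{i\in C}\Psi(w_ip_i).
\]
A partition which separates the three points $a_j$ corresponds to a labeling $\sigma$. Put $\xi_j=\sum_{\sigma(v)=j}x_v$. For $b>0$ and $x\geq0$, Taylor's formula gives
\[
(b+x)\log(b+x)-b\log b=x(1+\log b)+O(x^2/b).
\]
Applying this to the total mass and to the three labels, we get
\begin{align*}
\Psi(Aa_j+\xi_j)-\Psi(Aa_j)={}&(1+\log A)\sum_{e\in E'}\xi_j(e)+\sum_{y\in\mathbb Z/3}\xi_j(y)\log\frac1{a_j(y)}\\
&-\sum_{e\in E'}\xi_j(e)\log\xi_j(e)+O(1/Q).
\end{align*}
Now sum over $j$. The first term gives $2|E'|(1+\log A)$. In the second, a vertex $v$ contributes $6\log2\cdot\deg v$ if $\sigma$ is admissible at $v$, and $8\log2\cdot\deg v$ otherwise. The third gives $-2\log2$ for each monochromatic edge. Hence
\begin{equation}\label{costscore}
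\mathrm{cost}(\sigma)=F-2\log2\cdot\mathrm{score}(\sigma)+O(1/Q),
\end{equation}
where $F$ does not depend on $\sigma$ and $F\leq O(Q\log Q)$. In particular $\Phi\leq C'|E|\log|E|$ for an absolute constant $C'$.

By \eqref{compare} and the triangle inequality, a partition which joins two of the points $a_j$ costs at least $A\,h(a_0,a_1)/2=\Omega(Q^3)$. This exceeds $2\Phi$ when $|E|$ is large.

Replace each point by as many copies as its weight. The resulting unweighted instance has polynomial size and the same optimum. Suppose that we can find a partition of it of cost at most $(1+\epsilon)\Phi$, where
\[
1/\epsilon=\big\lceil 2C'\gamma^{-1}\log|E|\big\rceil.
\]
Send each point to its nearest centroid, breaking ties by index. This reunites the copies without raising the cost. It takes polynomial time, since it only compares products of polynomially many rationals.

The new partition separates the points $a_j$, and its cost exceeds $\Phi$ by at most $\gamma|E|/2$. By \eqref{costscore}, its score is within $\gamma|E|/2$ of the maximum when $|E|$ is large. By \eqref{score}, this decides whether the formula is satisfiable.

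For a formula on $s$ variables, $|E|\leq s^{O(1)}$, so $1/\epsilon=O(\log s)$. If $\kappa$ is small enough, then $2^{\kappa/\epsilon}\leq\sqrt s$ for large $s$. An algorithm as in the statement would then decide 3-SAT in time $2^{\sqrt s}s^{O(1)}$, contrary to the hypothesis.
\end{Proof}

\end{document}
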